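# Counterfactual Regret Minimization and the Undecidability of Avoiding Dominated Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) is known to stop playing iteratively strictly dominated actions after finitely many iterations, provided that the opponents reach the relevant information sets often enough. We ask whether this proviso can be checked, and how long the wait can be. We consider CFR with simultaneous updates from the uniform profile, in two-player general-sum games solved by four rounds of action dominance. Even there, it is undecidable whether CFR abandons a given strictly dominated action, and when the proviso holds everywhere, the wait has no computable bound. Both results persist under chance sampling, with success probability 0.99. For unsampled CFR and iteratively dominated actions, we determine the exact degrees of unsolvability: the proviso and finite-time elimination are $\Sigma^0_2$-complete, while elimination from the average strategy is $\Pi^0_3$-complete.

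## 1 Introduction

Counterfactual Regret Minimization (CFR) (Zinkevich et al. 2008) is often run on games in which it has no equilibrium guarantee, such as multiplayer poker (Abou Risk and Szafron 2010). Gibson (2012; 2013) offered a justification: CFR avoids iteratively strictly dominated actions, and its current strategy drops them after finitely many iterations. The guarantee assumes that certain information sets are reached often enough. This is an assumption about the whole infinite run. Can we tell from the game whether it holds? If it does hold, how many iterations suffice?

In normal form there is no reach assumption, and Wu, Xu, and Yao (2022) show that dual averaging can need exponentially many rounds to remove iteratively dominated actions. The closest undecidability result is due to Andrade, Frongillo, and Piliouras (2022). They prove that the continuous-time replicator dynamic is Turing complete, with the input encoded in the initial point. In discrete time they simulate only bounded computations.

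We show that neither question about CFR has an algorithmic answer, even in games that action dominance solves in four rounds. Our simulation runs in discrete time from the standard initialization and tolerates sampling noise. It also controls the long-run frequencies of play. This lets us place the hypothesis and the conclusions of Gibson's guarantee exactly in the arithmetical hierarchy.

## 2 Background

All games are finite, with perfect recall and rational payoffs and chance probabilities. For an information set $I$ of player $i$, let $\pi^\sigma_{-i}(I)$ be the probability that chance and the opponents play to reach $I$ under the profile $\sigma$. The **counterfactual value** $v_i(I,\sigma)$ sums player $i$'s expected payoffs from the histories in $I$, each weighted by its contribution to $\pi^\sigma_{-i}(I)$. The **value of action** $a\in A(I)$ is $v_i(I,\sigma_{(I\to a)})$, where $\sigma_{(I\to a)}$ changes $\sigma$ to play $a$ at $I$.

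CFR starts from the uniform profile $\sigma^1$ and updates all information sets simultaneously by **regret matching** (Hart and Mas-Colell 2000):
$$R^T(I,a)=\sum_{t=1}^T\big(v_i(I,\sigma^t_{(I\to a)})-v_i(I,\sigma^t)\big),\qquad \sigma^{T+1}(I,a)=\frac{R^T(I,a)^+}{\sum_b R^T(I,b)^+}.$$
Play is uniform when the denominator vanishes. The **average strategy** $\bar\sigma^T(I,\cdot)$ weights the iterations by player $i$'s own probability of playing to $I$. **Chance-sampled CFR** (Zinkevich et al. 2008) draws chance's actions afresh on each iteration and computes values as if those actions were certain. These values are unbiased.

Following Gibson (2012), $a$ is a **strictly dominated action** at $I$ if some $\sigma_i'$ satisfies $v_i(I,\sigma_{(I\to a)})<v_i(I,(\sigma_i',\sigma_{-i}))$ for every $\sigma$ with $\pi^\sigma_{-i}(I)>0$. It is **iteratively strictly dominated** if it can be removed by successively deleting such actions. A run satisfies the **reach condition** at $I$ if there are $\delta,\gamma>0$ and $T_0$ such that, for every $T\ge T_0$, at least $\gamma T$ iterations $t\le T$ have $\pi^{\sigma^t}_{-i}(I)\ge\delta$. Gibson's guarantee assumes this at each information set involved in the removal.

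A **counter machine** is a finite program that increments, decrements and zero-tests finitely many nonnegative counters, together with their initial values. Halting is undecidable even for a fixed program (Minsky 1967). A property is $\Sigma^0_2$ if it has the form $\exists\forall$, and $\Pi^0_3$ if it has the form $\forall\exists\forall$, with integer quantifiers and a decidable predicate. Finiteness of a computably enumerable set is $\Sigma^0_2$-complete under many-one reductions (Soare 1987).

## 3 Theoretical Analysis

We restrict attention to games in which domination determines every decision.

**Definition 1** *A game is **solvable by action dominance** in $k$ rounds if $k$ rounds of deleting strictly dominated actions leave one action at each information set. The remaining profile $\sigma^*$ is its **solution**.*

Our first result shows that CFR can be made to finish an arbitrary computation before it finds the solution. All proofs are in the appendix.

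**Theorem 1** *From a counter machine $M$ one can compute a two-player game $\Gamma_M$ and a strictly dominated action $a$ at an information set $I$. The game has at most three actions per information set and four moves per history, and it is solvable by action dominance in four rounds. CFR behaves as follows.*

*(i) If $M$ never halts, then $\sigma^T(I,a)=1$ for all $T\ge2$.*

*(ii) If $M$ halts after $N$ steps, then $\sigma^T(I,a)=1$ for $2\le T\le N$, but $\sigma^T=\sigma^*$ for all large $T$, and the reach condition holds at every information set.*

*For chance-sampled CFR, the same statements hold with probability at least $0.99$, with $\sigma^T(I,a)=1/2$ in place of $\sigma^T(I,a)=1$.*

In case (i) the opponent stops reaching $I$, but the error still affects actual play. The opponent avoids $I$ by forever taking an iteratively strictly dominated action, at an information set that every profile reaches.

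Both questions from the introduction are now settled.

**Theorem 2** *There is a two-player game tree with fixed information sets, and an action $a$ at one of them, $I$, with the following properties. Consider the games on this tree that are solvable by action dominance in four rounds and in which $a$ is strictly dominated.*

*(i) It is undecidable whether CFR has $\bar\sigma^T(I,a)\to0$.*

*(ii) No total computable function $b$ guarantees that $\sigma^T(I,a)=0$ for all $T\ge b(\Gamma)$ whenever CFR's run on $\Gamma$ satisfies the reach condition everywhere.*

*Both parts also hold for chance-sampled CFR when each assertion about the run is read as holding with probability at least $0.99$.*

For iteratively dominated actions, these questions are strictly harder than the halting problem.

**Theorem 3** *Take as input a two-player game solvable by action dominance in four rounds, and an iteratively strictly dominated action $a$ at $I$. For unsampled CFR, deciding whether*

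*(i) the reach condition holds at $I$ is $\Sigma^0_2$-complete;*

*(ii) $\sigma^T(I,a)=0$ for all large $T$ is $\Sigma^0_2$-complete;*

*(iii) $\bar\sigma^T(I,a)\to0$ is $\Pi^0_3$-complete.*

## 4 Discussion

One might hope to refine the reach condition until it is both necessary and sufficient for the average strategy to avoid an iteratively dominated action. Theorem 3 rules out a broad class of such refinements. An oracle for $\Sigma^0_2$ decides reach conditions, and also whether $\sum_t\pi^{\sigma^t}_{-i}(I)$ diverges. It cannot decide a $\Pi^0_3$-complete property. Hence no Boolean combination of such conditions, computed from the game and the action, is a characterization.

Theorem 2 limits the proposal to avoid domination by playing CFR's final current strategy, since no iteration budget computed in advance always suffices. In our halting games the constants $\delta$ and $\gamma$ are known, and only the onset $T_0$ cannot be bounded.

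A third player with no moves makes our games zero-sum. Their payoffs are carefully tuned, however, so the results say nothing about typical poker abstractions. We have not treated two-player zero-sum games, alternating updates or CFR+.

## Appendix: Proofs

We first show that regret matching plays only near-leading actions. We then build a continuous-time system that computes correctly under any such play, and embed it in a game.

### A.1 Regret matching follows near-leaders

Fix an information set. Let $S^T(a)$ be the sum of the values of $a$, sampled or not, through iteration $T$. Let $\Delta_t$ be the largest difference between two values on iteration $t$. The next lemma collects known facts (Hart and Mas-Colell 2000; Viossat and Zapechelnyuk 2013; Burch, Moravčík, and Schmid 2019; Anagnostides et al. 2025).

**Lemma 1** *The norm $\|R^{T,+}\|_2$ is nondecreasing, and actions with negative regret get probability zero. If $\sigma^{T+1}(I,a)>0$, then*
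$$S^T(a)\ge\max_b S^T(b)-\Big(|A(I)|\sum_{t\le T}\Delta_t^2\Big)^{1/2}.$$

*Proof.* The increment $r^T=R^T-R^{T-1}$ is orthogonal to $R^{T-1,+}$. Hence $\|R^{T,+}\|_2^2\le\|R^{T-1,+}\|_2^2+|A(I)|\Delta_T^2$. Also $\langle R^{T,+},R^{T-1,+}\rangle\ge\|R^{T-1,+}\|_2^2$, which gives monotonicity.

If $R^{T,+}=0$, play has therefore always been uniform. The regrets then sum to zero, so all of them vanish. Otherwise, a played action $a$ has positive regret, and $S^T(b)-S^T(a)=R^T(b)-R^T(a)\le\|R^{T,+}\|_2$. ∎

### A.2 Networks

In a **network**, each of two players owns finitely many real **variables** and finitely many **units**. A unit has two or three actions. Each action has a **score**, which is a linear form in its owner's variables. Each variable $X$ has a starting value $X^*$ and a **drift** $f_X$, which is an affine function of the action probabilities at the other player's units. All coefficients are rational.

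An **$\eta$-run** is a measurable choice of action probabilities $\sigma(t)$ for $t\ge0$, with trajectories $X(t)=X(0)+\int_0^t f_X(\sigma)$, such that:

- $|X(0)-X^*|\le\eta$ for each variable;
- an action has positive probability at time $t$ only if its score is within the **tolerance** $\eta(1+t)^{2/3}$ of the best score at its unit.

Throughout, $0<\eta\le10^{-3}$. Any initial segment of an $\eta$-run extends to a full one, by choosing top-scoring actions at sufficiently short regular intervals.

Let $q_0,q_1,\dots$ be the successive states of $M$, with halting states absorbing.

**Proposition 1** *Given $M$ and sets of states $Q_1,Q_2$, one can compute $\eta$ and a network with the following property. Player 1 has two binary units, the **detectors**, whose second actions have probabilities $\beta_1,\beta_2$. Every $\eta$-run has times $0=\tau_0<\tau_1<\cdots$ and a set $E$ such that:*

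*(a) $\tau_k\ge k$, and $3\le\tau_{k+1}/\tau_k\le4$ for large $k$;*

*(b) the measure of $E\cap[0,t]$ is at most $t/4$ for every $t$, and is $o(t)$;*

*(c) for $t\in[\tau_k,\tau_{k+1})\setminus E$, we have $\beta_j(t)=1$ if $q_{2k}\in Q_j$, and $\beta_j(t)=0$ otherwise.*

*Only $\eta$ and the starting values depend on the initial counters.*

The network consists of a clock and two registers that take turns updating each other. Simulating machines by piecewise-linear dynamics is classical (Koiran, Cosnard, and Garzon 1994; Asarin, Maler, and Pnueli 1995). Here the simulation must also survive a tolerance that grows without bound. We arrange for the errors, the registers and the clock intervals to grow at increasing geometric rates, $8/5<5/3<7/4$.

**The clock.** This is a ring in the style of Jordan's (1993) matching pennies game. There are variables $D_0,\dots,D_3$, with the even ones owned by player 1 and the odd ones by player 2. Each $D_j$ has a unit with scores $(0,D_j)$. Let $\chi_j$ be the probability of its second action, and put $y_j=2\chi_j-1$. Extend the indices by $D_{m+4}=-D_m$ and $y_{m+4}=-y_m$.

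The drift of $D_m$ is $y_{m-1}$, and $(D_{-3},D_{-2},D_{-1},D_0)$ starts at $(10,8,4,-4)$. Put $\rho=7/4$ and $e_n=9\eta(8/5)^n\le\rho^n/100$.

**Lemma 2** *Every $\eta$-run has numbers $t_n$, $n\ge-3$, with the following properties. Write $g_n=t_n-t_{n-1}$, $p_0=0$ and $p_{n+1}=t_n+\rho^n$, and call $[p_n,p_{n+1}]$ **stage** $n$. For every $n\ge0$:*

*(a) $4\rho^n\le g_n\le12\cdot2^n$ and $|g_{n+1}-g_n-g_{n-1}-g_{n-2}|\le2e_n$;*

*(b) $p_n\le t_n-\rho^n$, and the tolerance is at most $e_n$ until time $p_{n+1}$;*

*(c) during stage $n$, $D_n(t)=t-t_n$, and the other three clock variables have absolute value at least $\rho^{n-1}$.*

*Proof.* Set $t_m=-D_m(0)$ for $-3\le m\le0$. We maintain three facts, all true for $n=0$:

- the bounds on $g_m$ in (a) hold for $-2\le m\le n$;
- $t_{n-1}+\rho^{n-1}\le p_n\le t_n-\rho^n$;
- $D_m(p_n)=p_n-t_m$ for $n-3\le m\le n$.

Summing the gap bounds gives $1+p_{n+1}\le25\cdot2^n$, which proves (b).

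At time $p_n$, each of $D_{n-3},D_{n-2},D_{n-1}$ is at least $\rho^{n-1}$. As long as all three exceed $e_n$, we have $y_{n-3}=y_{n-2}=y_{n-1}=1$. Hence $D_m(t)=t-t_m$ for $m=n-2,n-1,n$, and $y_n(t)=\operatorname{sign}(t-t_n)$ when $|t-t_n|>e_n$.

The drift of $D_{n-3}$ is $-y_n$, so $D_{n-3}(t)$ is within $2e_n$ of $t_n-t_{n-3}-|t-t_n|$. This concave function is at least $2\rho^n$ at both ends of the stage. All three variables therefore remain at least $\rho^{n-1}$, which proves (c).

Define $t_{n+1}=p_{n+1}+D_{n-3}(p_{n+1})$. Then $g_{n+1}$ is within $2e_n$ of $t_n-t_{n-3}=g_n+g_{n-1}+g_{n-2}$. This sum lies between $7.5\rho^n$ and $21\cdot2^n$, so $4\rho^{n+1}\le g_{n+1}\le12\cdot2^{n+1}$. The three facts follow for $n+1$. ∎

**The registers.** Let $F(z)=\sum_k\ell_k(z)^+F_k$ be a finite sum, with linear forms $\ell_k$ and vectors $F_k$. Give each player a vector of variables, called its **register**.

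For each $j\in\{0,1,2,3\}$ and each $k$, the owner of $D_j$ has a unit with scores $(0,\,D_j,\,D_j+\ell_k(z))$, where $z$ is its own register. Let $P_{jk}$ be the total probability of the last two actions, minus $\chi_j$. The drift of a player's register is $\sum_{j,k}P_{jk}F_k$, with $j$ ranging over the other player's clock variables.

The owner of $D_n$ is **active** in stage $n$. Let $z_n$ be its register at time $p_n$, and let $z_{-1}$ be player 2's register at time $0$. We use the maximum norm.

**Lemma 3** *There is a computable $\kappa>0$, depending only on $F$, with the following property. Suppose $\eta\le\kappa$ and $|z_m|\le\kappa\rho^m$ for $-1\le m\le n$. Then $w_n:=e_n+\max_k|\ell_k(z_n)|\le\rho^n/10$. During stage $n$ the active register is constant, and the other changes only in the **window** $|t-t_n|\le w_n$. Moreover,*
$$z_{n+1}=z_{n-1}+F(z_n)+O(e_n),$$
*with a constant depending only on $F$.*

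*Proof.* The bound on $w_n$ holds for small $\kappa$. By induction, the inactive register starts the stage at $z_{n-1}$.

The first term of $P_{jk}$ is the indicator that $D_j+\ell_k^+$ is positive, unless that quantity is within $e_n$ of zero. The same holds for $\chi_j$ and $D_j$. As long as all $|\ell_k|$ are below $\rho^{n-1}/2$ at both registers, Lemma 2(c) therefore gives $P_{jk}=0$ for $j\not\equiv n\pmod 4$. In particular, the active register is constant.

For $j\equiv n$, the variable $D_j=\pm(t-t_n)$ moves at unit speed. So $P_{jk}$ vanishes outside the window, and it differs from the indicator of $-\ell_k(z_n)^+<D_j\le0$ by at most $4e_n$ in $L^1$.

The inactive register thus stays $O(\kappa\rho^n)$. For small $\kappa$ this keeps all $|\ell_k|$ below $\rho^{n-1}/4$, so the description holds throughout the stage. Finally, $\int P_{jk}$ is within $4e_n$ of $\ell_k(z_n)^+$. ∎

*Proof of Proposition 1.* Put $M$ in the following form, with state set $Q$. From state $q$ and counters $c$, it moves to $q^0$ if counter $i(q)$ is zero and to $q^+$ otherwise. It then adds to $c$ a vector $\mathrm{inc}(q)$ with entries in $\{-1,0,1\}$, never making a counter negative. The state also records the previous increment $\mathrm{inc}^-(q)$, initially zero. Let $c_n$ be the counters at step $n$.

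Set $K=5/3$ and $\lambda=K^{-2}=0.36$. A register is $z=(u,s,x)$, with a scalar $u$, one coordinate $s_q$ per state, and one coordinate $x_i$ per counter. Define
$$\langle f\rangle=(5f-2u)^+-(5f-3u)^+,\qquad A_q=\langle s_q\rangle,\qquad A^0_q=\langle s_q-x_{i(q)}\rangle.$$
For $u>0$, the quantity $\langle f\rangle$ equals $0$ if $f\le0.4u$ and equals $u$ if $f\ge0.6u$. With $\mathbf 1_q$ denoting a basis vector, take $F=K\Phi$, where
$$\begin{aligned}
\Phi_u&=(1-\lambda)u,\\
\Phi_s&=(1-\lambda)\sum_q\big(A^0_q\mathbf 1_{q^0}+(A_q-A^0_q)\mathbf 1_{q^+}\big),\\
\Phi_x&=(1-\lambda)x+\sum_qA_q\big(\mathrm{inc}(q)+\lambda\,\mathrm{inc}^-(q)\big).
\end{aligned}$$
This has the required form because $f=f^+-(-f)^+$. Detector $j$ has scores $(0,\,2\sum_{q\in Q_j}s_q-u)$, evaluated at player 1's register.

The ideal normalized registers are $v_n=(1,s_n,c_n)$, where $v_{-1}=v_0=(1,\mathbf 1_{q_0},c_0)$ and
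$$s_{n+1}=\lambda s_{n-1}+(1-\lambda)\mathbf 1_{q_{n+1}}.$$
Each $s_n$ is a probability vector with weight at least $0.64$ on $q_n$. Since $|v_n|\le|v_0|+n+1$ and $K<\rho$, we can compute $\varepsilon>0$ with $\varepsilon K^n(2|v_n|+1)\le\kappa\rho^n$ for all $n\ge-1$. Start player 1's register at $\varepsilon v_0$ and player 2's at $\varepsilon v_0/K$.

Write $\hat z_n=z_n/(\varepsilon K^n)$, with first coordinate $\hat u_n$, and put $d_n=\hat z_n-\hat u_nv_n$. We claim that if $\theta=\eta/\varepsilon$ is small enough, then for all $n$,
$$\tfrac12\le\hat u_n\le2,\qquad |d_n|\le\frac1{100|Q|}.\tag{1}$$
The constants below are computable and independent of $n$ and $\theta$. For $n=-1,0$, both $\hat u_n-1$ and $d_n$ are $O(\theta)$.

Suppose (1) holds through $n$, and let $0\le m\le n$. The choice of $\varepsilon$ makes Lemma 3 applicable, and it gives
$$\hat z_{m+1}=\lambda\hat z_{m-1}+\Phi(\hat z_m)+O(\theta\mu^m),\qquad\mu=24/25.$$
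At $v_m$, each argument of $\langle\cdot\rangle$ is at least $0.64$ or at most $0.36$. Passing to $\hat z_m/\hat u_m$ changes it by at most $0.04$. So at $\hat z_m$, all $A_q$ and $A_q^0$ with $q\ne q_m$ vanish. Also $A_{q_m}=\hat u_m$, and $A^0_{q_m}$ is $\hat u_m$ or $0$ according to whether the tested counter is zero. Therefore
$$\Phi(\hat z_m)=\hat u_m(v_{m+1}-\lambda v_{m-1})+(1-\lambda)\Pi d_m,$$
where $\Pi$ keeps only the counter coordinates.

The first coordinate gives $\hat u_{m+1}-\hat u_m=-\lambda(\hat u_m-\hat u_{m-1})+O(\theta\mu^m)$. Since $\lambda<\mu$, we get $\hat u_{m+1}-\hat u_m=O(\theta\mu^m)$. Next,
$$d_{m+1}=\lambda d_{m-1}+(1-\lambda)\Pi d_m+\lambda(\hat u_{m-1}-\hat u_m)v_{m-1}+(\hat u_m-\hat u_{m+1})v_{m+1}+O(\theta\mu^m).$$
Hence $|d_{m+1}|\le\max(|d_m|,|d_{m-1}|)+O(\theta(m+1)\mu^m)$. These errors are summable, so $\hat u_{n+1}-1$ and $d_{n+1}$ are $O(\theta)$ uniformly in $n$. This proves (1).

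Let $E$ be the union of the windows, and put $\tau_k=t_{2k-1}$ for $k\ge1$.

For (a), the gap bounds give $\tau_k\ge k$. The polynomial $X^3-X^2-X-1$ has one root $\Lambda\approx1.839$ and two roots inside the unit circle. Lemma 2(a) thus gives $g_n=c\Lambda^n+O((8/5)^n)$, where $c>0$ because $g_n\ge4\rho^n$. So $\tau_{k+1}/\tau_k\to\Lambda^2\in(3,4)$.

For (b), window $n$ has length at most $\rho^n/5$ and begins at least $0.9\rho^n$ into its stage. Its length is also $O((n+1)K^n)=o(\rho^n)$.

For (c), player 1's register equals $z_{2k}$ on $[\tau_k,\tau_{k+1})\setminus E$. By (1), each detector's second score there has the correct sign and absolute value at least $0.12\varepsilon K^{2k}$. This exceeds $e_{2k+1}$ when $\theta$ is small. ∎

### A.3 From networks to games

**Proposition 2** *Given a network, $\eta$, and a variable $V$ of player 2 with $V^*=-1$, one can compute a game of the shape stated in Theorem 1, with a strictly dominated action $a$ at $I$. Each unit is an information set, at which $\sigma^*$ takes the first action. The following hold for CFR.*

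*(a) Let $N\le\infty$. If every $\eta$-run has $V(t)\le-(1+t)/2$ for all $t\le N$, then $\sigma^T(I,a)=1$ for $2\le T\le2N$. If $N=\infty$, then $t\mapsto\sigma^{\lfloor T_1+Zt\rfloor+1}$ is an $\eta$-run for some $T_1,Z>0$.*

*(b) If every $\eta$-run has $V(t)\ge t/2$ for all large $t$, then $\sigma^T=\sigma^*$ for all large $T$.*

*For chance-sampled CFR, both hold on an event of probability at least $0.99$, with $\sigma^T(I,a)=1/2$ in (a).*

*Proof.* Let $L$ be a large integer. The constants used to choose $L$ are computable from the network and independent of $L$. Choose a constant $B$ exceeding $|f_V|$ and the difference between the drifts of any two scores at a unit, at every profile.

**The game.** We add four units. Each player gets a **timer** with constant action values $(1,0,-3L-1)$, adapted from an example of Brown and Sandholm (2019). Player 2 gets a **gate** with actions Out and In, and $\omega$ denotes the probability of In. Player 1 gets a **relay** with actions Off and On, of values $1/2$ and $\omega$.

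For each variable put $\tilde f_X=f_X+L^2X^*\varphi$, where $\varphi$ is the probability of the middle action at the other player's timer. A network action with score $\ell$ has value $\ell(\tilde f)$. The first action of each network unit also receives a **bonus**. This is $B\omega$ for player 1, and $B$ times the probability of On for player 2. Out has value $0$. In has value $\tilde f_V$ plus a contribution from the lock, described next.

With probability $1/L$, chance selects the **lock**, where player 2 moves at the gate. Out ends the game with payoffs $(0,0)$. After In, player 1 chooses at $I$ between $a$, with payoffs $(0,0)$, and $b$. After $b$, player 1 chooses at $I'$ between Good, with payoffs $(L,LB)$, and Bad, with payoffs $(-3L,-LB)$.

Otherwise, chance selects uniformly a pair $(j,k)$ consisting of one unit of each player. Each player sees only its own unit and chooses an action there. To realize the prescribed value of an action at $j$, write that value as $\sum_{k,a'}h_{ka'}\sigma(k,a')$. In branch $(j,k)$, against $a'$, pay $h_{ka'}$ divided by the branch's probability. Do the same for player 2. Place both timers' payoffs in the branch pairing the two timers. The game has perfect recall.

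Four rounds solve it:

1. Delete $a$, Bad, and the last two actions of each timer.
2. Delete Out, since In now has value $f_V+B>0$.
3. Delete Off and all but the first action at each of player 1's network units.
4. Delete all but the first action at each of player 2's network units.

**The timers.** The two timers evolve identically. Up to a common factor, their regrets after one update are $(L+1,L,-2L-1)$. Each later update adds $\varphi<1/2$ to the first regret, subtracts $1-\varphi$ from the second, and decreases the third. So $\varphi\ge1/4$ during the first $\lceil\sqrt L\rceil$ iterations, and $\varphi=0$ after $2L+1$ updates. By monotonicity of the norm, the first regret ends at $\sqrt2L$ or more. Hence $\sum_T\varphi_T\ge L/3$.

Choose an integer $T_1=O(L)$ such that $\varphi_T=0$ for $T>T_1$. Under sampling, this holds with probability tending to one as $L\to\infty$. Put $Z=L^2\sum_T\varphi_T=\Theta(L^3)$.

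**CFR follows an $\eta$-run.** Let $X^T=\sum_{j\le T}\tilde f_X(\sigma^j)$ and $W_T=\sum_{j\le T}\omega_j$. Let $T^*\le\infty$ be the first $T$ with $W_T\ge L^2$. Note that $T^*>T_1$. Put $H_T=(L^5+T)^{0.55}$.

Consider the network units, the relay and the gate, omitting the lock's contribution. Their values, sampled or not, are $O(L^2)$ through iteration $T_1$ and $O(1)$ afterwards. By Azuma's inequality, a sampled cumulative value differs from the sum of its conditional means by more than $H_T$ with probability at most $2\exp(-\Omega((L^5+T)^{0.1}))$. The sum of these bounds over all $T$ tends to zero as $L\to\infty$, so we assume no such deviation occurs.

Before $T^*$, the cumulative value of Off leads by at least $T/2-L^2-2H_T$. By Lemma 1, On is played in only $O(L^{2.75})$ iterations before $T^*$. All accumulated bonuses before $T^*$ are therefore $O(L^{2.75})$. Applying Lemma 1 again, a network action played on iteration $T+1\le T^*$ has a score at $X^T$ within $O(H_T)$ of the best. The same holds at the gate, with scores $(0,V)$, as long as the lock has contributed nothing.

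Interpolate $X^T$ linearly, and set $X(t)=X^{T_1+Zt}/Z$ and $\sigma(t)=\sigma^{\lfloor T_1+Zt\rfloor+1}$. Then $X(0)=X^*+O(L^{-2})$, the drift is $f_X$, and the score error is $O(L^{-1/4})(1+t)^{0.55}$. For large $L$, iterations $T_1+1,\dots,T^*$ thus form an initial segment of an $\eta$-run.

**The lock.** Up to a common factor, $I$ and $I'$ are updated with weight $\omega_T$. Under sampling, the weight is zero unless the lock is drawn. Play at both sets is uniform until the first positive weight $w$. That update makes player 1 choose $a$, and makes it choose Good permanently. The lock's contribution to In is therefore never negative. It is zero while player 1 plays uniformly or plays $a$.

After total weight $\widetilde W\ge w$, action $b$ leads $a$ by $\widetilde W-2w\ge\widetilde W-2$. The slack in Lemma 1 is at most $\sqrt{2\widetilde W}$. So once $\widetilde W\ge6$, player 1 plays $b$ and Good forever.

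Without sampling, $\widetilde W_T=W_T$, so this happens by $T^*$ if $T^*$ is finite. With sampling, $\widetilde W_T-W_T/L$ stopped at $T^*$ is a martingale of variance $O(L)$. By Kolmogorov's inequality, the event that $T^*<\infty$ and $\widetilde W_{T^*}<6$ has probability $O(1/L)$. We exclude it.

**Part (a).** Without sampling, iteration 1 gives In regret $-L^2/6+O(1)$ and makes player 1 choose $a$.

With sampling, the following event has probability tending to one: in the first $\lceil\sqrt L\rceil$ iterations, the lock is never drawn, and the gate is paired with a timer at least twice. Each such pairing gives In a value $-g\le-L^2/5$. It lowers In's regret by $(1-\omega)g$ and raises Out's by $\omega g$. The other iterations change these regrets by $O(\sqrt L)$ in total. So $\omega\le1/2$ at one of the first two pairings, after which In has regret $-\Omega(L^2)$. Player 1 is still uniform in the lock.

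In both cases, In's regret then rises by at most $O(1)$ per iteration, so it remains negative through $T_1$. While In is unplayed, play in the lock is frozen, the lock contributes nothing, and $W_T<L^2$. Since $(1+t)/2$ exceeds the tolerance, induction on $T$ shows that In remains unplayed through network time $N$. As $Z\ge2$, part (a) follows.

**Part (b).** If $T^*=\infty$, the play is a full $\eta$-run. Then $V^T$ grows linearly, so In eventually has the larger cumulative value. This forces $\omega_T\ge1/2$ for all large $T$, a contradiction.

Hence $T^*<\infty$, and player 1 eventually plays $b$ and Good. Now follow deletion rounds 2, 3 and 4 in order. In each, the surviving action is better by a fixed margin on all late iterations. The slack in Lemma 1 is $O(\sqrt T)$, and sampling errors are almost surely $o(T)$. So the deleted actions are eventually unplayed.

Finally, choose $L$ so that the excluded events have total probability at most $0.01$. ∎

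### A.4 Proofs of the theorems

Adding variables and units on which no existing drift depends preserves Proposition 1.

*Proof of Theorem 1.* Apply Proposition 1 with $Q_1$ the set of halting states. Add a variable $V$ of player 2, with starting value $-1$ and drift $2\beta_1-1$, and apply Proposition 2.

Suppose $M$ halts at step $N$, with $N=\infty$ if it never halts. Before time $N/2$, we have $\beta_1=0$ outside $E$. So for $t\le N/2$,
$$V(t)\le-1+\eta-t+2(t/4)\le-(1+t)/2,$$
and Proposition 2(a) applies. If $N<\infty$, then $V(t)=t-o(t)$, and Proposition 2(b) applies as well. The solution plays In and reaches every information set, so the reach condition then holds everywhere. ∎

*Proof of Theorem 2.* Fix a program whose halting problem is undecidable. The tree of $\Gamma_M$ does not depend on the initial counters. Player 1 has no move before $I$, so $\bar\sigma^T(I,a)$ is an unweighted average. By Theorem 1, it tends to zero exactly when $M$ halts.

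A function $b$ as in (ii) would bound the halting time of every halting $M$ by $\max\{2,b(\Gamma_M)\}$, and would therefore decide halting. The same arguments apply under sampling, because two events of probability at least $0.99$ intersect. ∎

*Proof of Theorem 3.* The iterates are computable rationals, and $\delta,\gamma$ may be taken rational. The upper bounds follow by writing out the quantifiers.

For hardness, start from Proposition 1 and give player 2 three more variables:

- $V$, with starting value $-1$ and drift $-1$;
- $Y$, with starting value $0$ and drift $\beta_1$;
- $U$, with starting value $0$ and drift $2\beta_2-1$.

Also give player 2 a unit with scores $(0,U)$, whose second action we call $a_1$, and a unit with scores $(-U,\,U-Y,\,0)$, whose third action we call $a_2$. In the game of Proposition 2, both actions are iteratively strictly dominated, and CFR follows an $\eta$-run forever. Both units are first moves of player 2, so their average strategies are unweighted.

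Call $[\tau_k,\tau_{k+1})$ an **epoch**, and call it **$j$-marked** if $q_{2k}\in Q_j$. A program can mark exactly one epoch by spending two consecutive steps in $Q_j$. Define $\bar Y,\bar U$, starting at zero, by replacing $\beta_j$ with the indicator of the $j$-marked epochs. They differ from $Y,U$ by $o(t)$, and the tolerance is also $o(t)$.

Since $|\bar U(t)|\le t$, Proposition 1(a) gives the following at large times.

(∗) Every 2-marked epoch ends with $\bar U(t)\ge t/3$. Every other epoch ends with $\bar U(t)\le-t/3$, and this inequality persists until the next 2-marked epoch.

*Parts (i) and (ii).* Let $M$ enumerate a given computably enumerable set. On finding its $r$th element, $M$ produces at least $r$ consecutive 2-marked epochs. It marks no others. By (∗), $a_1$ is eventually unplayed exactly when the set is finite. This proves (ii).

For (i), add a chance branch in which player 1 moves at the second detector. After its first action, player 2 chooses between payoffs $0$ and $1$ at a new information set $I''$, so one action there is strictly dominated. All other payoffs in this branch are zero. Rescale the old payoffs to preserve the old counterfactual values, and hence the run.

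The reach of $I''$ is proportional to $1-\beta_2$. If the set is finite, then $\beta_2=0$ with density one, and the reach condition holds. If it is infinite, the fraction of time with $\beta_2<1$ tends to zero along the ends of the marked blocks. The reach condition then fails for every $\delta$ and $\gamma$.

*Part (iii).* By $\Sigma^0_2$-completeness of finiteness, any $\Pi^0_3$ statement can be effectively rewritten to say that all sets in a uniformly computably enumerable sequence are finite. Enumerate these sets together, adding at most one element per step. Put $\nu_r=j$ if step $r$ adds a new element to set $j$, and $\nu_r=r$ if it adds none. The statement holds exactly when $\nu_r\to\infty$.

In its $r$th round, $M$ does the following.

1. It computes $\nu_r$, taking at least two unmarked epochs.
2. It produces one epoch that is only 1-marked.
3. It counts down from $\nu_r$, taking $m_r\ge1$ unmarked epochs, where $m_r=\Theta(1+\nu_r)$.
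4. It produces one epoch that is only 2-marked, starting at a time we call $\zeta_r$.

During this last epoch and the next, $\bar Y$ has a constant value $Y_r$. For large $r$, both epochs lie in $[\zeta_r,16\zeta_r]$, and Proposition 1(a) gives
$$\tfrac23\,4^{-m_r}\zeta_r\le Y_r\le3^{-m_r}\zeta_r.$$

Up to errors $o(t)$ in the endpoints, $a_2$ has probability one when $0<\bar U<\bar Y$ and probability zero outside that range. By (∗), $\bar U$ crosses $[0,Y_r]$ once upward and once downward during the two epochs, at unit speed. The integral of the probability of $a_2$ over them is therefore $2Y_r+o(\zeta_r)$. At all other large times $\bar U\le-t/3$, and $a_2$ is unplayed.

The times $\zeta_r$ grow at least geometrically. So the average probability of $a_2$ tends to zero exactly when $Y_r/\zeta_r\to0$, which is equivalent to $\nu_r\to\infty$. ∎
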